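# Beyond reachability: The symmetry that survives in encodings of acyclic digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization over acyclic digraphs (DAGs) is slowed by the many indexings of each graph. Zhang and Misener encode reachability in an integer program and sort nodes by successor sets, which beats sorting by neighbor sets at every size they tested. This paper asks how much symmetry reachability can remove as the number $n$ of nodes grows, and shows that the ranking reverses. Successor constraints keep $(1.1153\ldots+o(1))^n$ copies of almost every DAG, with an explicit base, while neighbor constraints keep only $n^{\frac12\log_2 n+O(1)}$. Every valid constraint system on reachability variables keeps at least $1.028^n$ copies. For systems that force a topological indexing, $\Theta(n\log n)$ additional adjacency variables are necessary and sufficient to keep one copy of almost every DAG. We also show that a conjectured tie-break by ancestor sets fails on nine nodes and deletes almost every large DAG. In contrast, $n-1$ linear inequalities on out-neighbor sets and in-degrees keep $1+o(1)$ copies on average.

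## 1 Introduction

DAGs describe neural architectures, circuits and causal models, and many design tasks optimize over them. An integer program has to index the nodes, so one DAG appears as up to $n!$ solutions. The usual remedy is to sort the neighbor sets lexicographically [7, 13]. Zhang and Misener [19] introduce reachability variables $r_{u,v}$ next to the adjacency variables $A_{u,v}$ and sort successor sets instead. For DAGs with seven nodes, one source and one sink, neighbor constraints keep 12.2 copies per graph and successor constraints keep 1.66. A conjectured tie-break by ancestor sets lowers this to 1.28. However, (i) these counts stop at $n=7$, (ii) the theory does not bound the number of surviving copies, and (iii) it is unknown what other constraints on the same variables could achieve.

This paper asks *how much symmetry reachability can break*. Table 1 gives the answer: every valid use of reachability alone leaves exponentially many copies, and is eventually worse than the neighbor constraints. The reason is that a typical DAG is a long chain of small pieces. Reachability sees only the pieces, and a constant fraction of them are symmetric. The edges between pieces destroy these symmetries without affecting reachability.

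**Table 1:** Surviving copies. All rows hold for DAGs, weakly connected DAGs, and DAGs with one source and one sink (st-DAGs).

| Constraints | Almost every DAG | Average | Theorem |
|---|---|---|---|
| successor sets | $(1.1153\ldots+o(1))^n$ | $\Theta(\alpha^n)$, $1.115<\alpha<1.2$ | 1 |
| successor and ancestor sets | $0$ | not valid | 2 |
| best possible using only $r$ | $(\beta+o(1))^n$, $\beta>1.028$ | $\ge(\beta-o(1))^n$ | 3 |
| neighbor sets | $n^{\frac12\log_2 n+O(1)}$ | $n^{\frac12\log_2 n+O(1)}$ | 5 |
| out-neighbor sets and in-degrees | $1$ | $1+O(n^{-1/4})$ | 6 |

**Paper structure:** Section 2 defines the constraints and counts their feasible indexings. Section 3 describes a random DAG. Sections 4 and 5 analyze constraints using reachability and adjacency, respectively. Section 6 evaluates the constants, and Section 7 concludes.

## 2 Counting Feasible Indexings

Let $[n]=\{0,\dots,n-1\}$. An *indexing* is a bijection from the nodes to $[n]$. It is *topological* if every edge goes from a smaller to a larger index. The *code* of $X\subseteq[n]$ is
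$$\langle X\rangle=\sum_{u\in X}2^{n-u-1}.$$
Thus $\langle X\rangle>\langle Y\rangle$ if and only if the smallest element of $X\triangle Y$ lies in $X$. Also, $\langle X\rangle\ge\langle Y\rangle$ implies $\langle X\cap[j]\rangle\ge\langle Y\cap[j]\rangle$.

Let $\mathcal N(v)$ be the neighbor set of $v$ in the underlying undirected graph. Let $\mathcal S(v)$ and $\mathcal A(v)$ be the sets of other nodes that $v$ can reach and that can reach $v$. The constraints of [19], imposed for all $v\in[n-1]$, are:
$$\langle\mathcal N(v)\setminus\{v+1\}\rangle\ge\langle\mathcal N(v+1)\setminus\{v\}\rangle,\tag{1}$$
$$\langle\mathcal S(v)\rangle\ge\langle\mathcal S(v+1)\rangle,\tag{2}$$
$$\mathcal S(v)=\mathcal S(v+1)\ \Rightarrow\ \langle\mathcal A(v)\rangle\ge\langle\mathcal A(v+1)\rangle.\tag{3}$$
Conjecture 1 of [19] states that every weakly connected DAG has an indexing satisfying both Eq. (2) and Eq. (3). With $\mathcal O(v)$ as the out-neighbor set and $\deg^-(v)$ as the in-degree, we also consider:
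$$\langle\mathcal O(v)\rangle\ge\langle\mathcal O(v+1)\rangle,\tag{4}$$
$$n\langle\mathcal O(v)\rangle+\deg^-(v)\ge n\langle\mathcal O(v+1)\rangle+\deg^-(v+1).\tag{5}$$
Both are linear in $A$. Since $\deg^-(v)<n$, Eq. (5) is Eq. (4) with ties broken by in-degree.

Throughout, $\mathcal G$ is one of the three labeled graph spaces in Table 1, with exactly $n$ nodes.

**Definition 1.** For a constraint system $\psi$, let $F_\psi(G)$ be the number of indexings of $G$ satisfying $\psi$. The system is *valid* if $F_\psi(G)\ge1$ for all $G\in\mathcal G$. Its *redundancy* $R_\psi$ is the number of solutions in $\mathcal G$ divided by the number of isomorphism classes [10].

We use subscripts $N,S,O,O+$ for Eqs. (1), (2), (4), (5). A graph $G$ survives in $F_\psi(G)/|\mathrm{Aut}\,G|$ copies, and double counting gives:
$$R_\psi=\sum_{G\in\mathcal G}F_\psi(G)\Big/\sum_{G\in\mathcal G}|\mathrm{Aut}\,G|.\tag{6}$$

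**Lemma 1.** *Every indexing of a DAG satisfying Eq. (4) is topological. Group the nodes into classes with equal out-neighbor sets. For each choice of an order within every class, exactly one indexing satisfies Eq. (4) and induces these orders. The same holds for Eq. (2) and successor sets.*

*Proof.* Eq. (4) makes $\min\mathcal O(v)$ non-decreasing in $v$, where $\min\emptyset=\infty$. Suppose $v$ is the smallest index with $u=\min\mathcal O(v)<v$. Then $\min\mathcal O(u)\le u$. There are no loops, so $\min\mathcal O(u)<u$, a contradiction.

Now assign indexes from $n-1$ downwards. Call an unindexed node *available* if all its out-neighbors are indexed. Index $s$ must go to an available node whose out-neighbor set has the smallest code. Conversely, such choices always satisfy Eq. (4), because node $s-1$ either was available at step $s$ or has an edge to $s$. At each step, the candidates are the unindexed nodes of one class, so the prescribed orders determine one indexing.

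For Eq. (2), apply this argument to the transitive closure $\overline G$. ∎

In particular, $F_O$ and $F_S$ are the products of the factorials of the respective class sizes. Eq. (5) refines the classes by in-degree. Equal out-neighbor sets give equal successor sets, so:
$$1\le|\mathrm{Aut}\,G|\le F_{O+}(G)\le F_O(G)\le F_S(G).\tag{7}$$

## 3 Structure of Random DAGs

Let $G$ be a uniformly random labeled DAG with $n$ nodes. We write *whp* for "with probability tending to 1". The letters $c,C$ denote positive constants that may change between statements.

The *series* of a family with $f_n$ labeled members on $n$ nodes is $\sum_n f_nz^n/(n!\,2^{\binom n2})$. A product of series counts ordered partitions of the nodes, with a member of the corresponding family on each part and arbitrary edges from earlier to later parts. Define:
$$\Phi(z)=\sum_{j\ge0}\frac{(-z)^j}{j!\,2^{\binom j2}}.$$
We use the following results of Robinson [14] and Stanley [17]. The series of all DAGs is $1/\Phi(z)=\sum_n w_nz^n$. The function $\Phi$ has a unique zero of smallest modulus, $\rho=1.488078\ldots$, and this zero is simple. Hence:
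$$w_n\sim\rho^{-n}/\mu,\qquad \mu=-\rho\,\Phi'(\rho)=0.574362\ldots\tag{8}$$
The series of edgeless graphs is $\Phi(-z)$. Marking a subset of the sources therefore shows that
$$\Phi((1-y)z)/\Phi(z)\tag{9}$$
counts DAGs with weight $y$ per source, or equally per sink [8]. We abbreviate $a_k=\rho^k/(k!\,2^{\binom k2})$.

**Lemma 2.** *We have $\mathbb E F_O^2=O(1)$ and $\mathbb E F_{O+}=1+O(n^{-1/4})$.*

*Proof.* Split $G$ into layers by repeatedly removing all sinks. A layer has *type* $(s,\ell)$ if it has $\ell$ nodes and $s$ nodes were removed before it. A DAG with layers of types $(s_1,\ell_1),\dots,(s_j,\ell_j)$ splits into $2j+1$ ordered parts of prescribed sizes, which are alternately DAGs and edgeless graphs. By Eq. (8), this has probability at most:
$$C\prod_{i=1}^j Ca_{\ell_i}.\tag{10}$$

Given the layers, the out-neighbor sets are independent. For a non-sink, the set is uniform among the subsets of the lower layers that meet the layer just below. A node in a layer of type $(s,\ell)$ thus has at least $2^{s-1}$ options. Nodes with equal out-neighbor sets share a layer, so the conditional expectation of $F_O^2$ is at most $\prod(1+(\ell!)^2\ell^22^{-s})$, taken over the layers. Expanding the product and using Eq. (10) gives:
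$$\mathbb E F_O^2\le C\prod_{s\ge0}\Big(1+C2^{-s}\sum_\ell(\ell!)^2\ell^2a_\ell\Big)<\infty.$$

Next, $F_{O+}>1$ requires two nodes with equal out-neighbor sets and equal in-degrees. Let their layer have type $(s,\ell)$, and let the layer just above have $\ell'\ge0$ nodes. The edges from the remaining $t=n-s-\ell-\ell'$ higher nodes to this pair are independent fair coins. Given all other edges, the in-degrees agree with probability at most $(1+t)^{-1/2}$. Therefore:
$$\mathbb P(F_{O+}>1)\le C\sum_{s+\ell+\ell'\le n}\ell^2\,2^{-s}a_\ell a_{\ell'}(1+t)^{-1/2}=O(n^{-1/2}).$$
Cauchy–Schwarz and $F_{O+}\le F_O$ complete the proof. ∎

**Definition 2.** A *post* is a node that reaches, or is reached by, every other node. The posts form a chain $p_1,\dots,p_k$. If $k\ge1$, they cut $G$ into induced subgraphs called *pieces*:

- the *head*, on $p_1$ and its ancestors;
- the *blocks*, each on the nodes of all paths from some $p_i$ to $p_{i+1}$;
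- the *tail*, on $p_k$ and its successors.

The *length* of a piece is its number of nodes minus one.

Two nodes that share no piece are joined by a path through a post, using only edges inside pieces. So an edge between them does not affect reachability, and *given the pieces, all such forward edges are independent fair coins*.

In a topological indexing, the index of a post is its number of ancestors, and the non-post nodes of each piece fill an interval of indexes. We call these single indexes and intervals *slots*. Every topological indexing puts the same set of nodes in each slot. A DAG without posts has one slot.

**Lemma 3.** *The fraction of st-DAGs tends to $\mu^2$, and the fraction of DAGs without posts is exponentially small. Moreover:*

*(i) Let $f$ be an isomorphism invariant that is additive over pieces, with $0\le f\le n^2$ on DAGs with $n$ nodes. Then $\lim\mathbb Ef(G)/n$ exists, and $f(G)/n$ converges to it in probability.*

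*(ii) For every block $\Gamma$ there is $c>0$ such that, for $k\le n/2$, with probability $1-O(e^{-ck})$ at least $ck$ blocks of $G$ are isomorphic to $\Gamma$ and occupy indexes below $k$.*

*(iii) The slot containing a given index has expected size $O(1)$, uniformly in the index.*

*Proof.* Let $zU,zB,zH$ be the series of st-DAGs, blocks and heads, so that $z$ marks length in $U,B,H$. Tails have the same series as heads. Let $Z$ be the series of DAGs without posts. Gluing pieces at posts gives:
$$U=\frac1{1-B},\qquad zHU=-\frac{z\Phi'}{\Phi},\qquad \frac1\Phi=Z+zH^2U.\tag{11}$$
The middle identity counts DAGs with one sink, using the coefficient of $y$ in Eq. (9).

The series $\Phi((1-x)z)\Phi((1-y)z)/\Phi(z)$ gives weights $x$, $y$ and $x+y-1$ to non-isolated sources, non-isolated sinks and isolated nodes. Its coefficient of $xy$ is $z^2\Phi'^2/\Phi$. Among DAGs without isolated nodes, this counts exactly the st-DAGs. The other DAGs form a fraction $O(2^{-n})$ by Eq. (8), and each contributes at most $n^2$ in absolute value. Hence $U=z\Phi'^2/\Phi+h$, where $h$ is analytic for $|z|<2\rho$. This gives the limit $\mu^2$.

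Put $Q=z\Phi'^2+h\Phi$, so that $Q(\rho)\ne0$. Solving Eq. (11) yields:
$$B=1-\Phi/Q,\qquad H=-\Phi'/Q,\qquad Z=h/Q.$$
These series have non-negative coefficients, converge for $|z|<\rho$, and are analytic at $\rho$. By Pringsheim's theorem, their radii of convergence exceed $\rho$. Thus DAGs without posts are exponentially rare, and $B(\rho)=1$.

Choose independently a head, a tail and an infinite sequence of blocks. Give each isomorphism type a probability proportional to its term in $H(\rho)$ or $B(\rho)$. All lengths then have exponential tails. Let $\mathcal E_n$ be the event that the head, the tail and some initial run of blocks have total length $n-1$. By Eq. (11), these pieces, conditioned on $\mathcal E_n$, are distributed as the pieces of a uniform DAG with a post. Furthermore:
$$\mathbb P(\mathcal E_n)=\frac{\rho^{n-1}[z^n]\,zH^2U}{H(\rho)^2}\longrightarrow\frac1{\rho\mu H(\rho)^2}>0.$$
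So conditioning increases probabilities by at most a constant factor.

For (i), the law of large numbers gives convergence in probability to a constant. The sum of $f$ over the head, the tail and the first $n$ blocks, divided by $n$, is bounded in $L^2$. Hence the means converge to the same constant.

For (ii), take a small $\varepsilon>0$. Chernoff bounds show that, with probability $1-O(e^{-ck})$, the tail has length below $n/2$, the head and the first $\lfloor\varepsilon k\rfloor$ blocks have total length below $k$, and at least $ck$ of these blocks are $\Gamma$.

For (iii), a block of length $\ell$ containing the index has at most $\ell+1$ possible starting positions. The blocks therefore contribute at most $\sum_\ell(\ell+1)^2\,\mathbb P(\text{length}=\ell)<\infty$. The head and the tail have finite means. ∎

**Remark 1.** By Eq. (7) and Lemma 2, $\mathbb E|\mathrm{Aut}\,G|\to1$, which recovers a result of Bender and Robinson [5]. So whp $F_\psi(G)$ is exactly the number of surviving copies. Each space $\mathcal G$ contains the st-DAGs. Hence whp statements also hold within $\mathcal G$, the space has $\Theta(2^{\binom n2}\rho^{-n})$ isomorphism classes, and:
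$$R_\psi=(1+o(1))\,\mathbb E[F_\psi\mid G\in\mathcal G].\tag{12}$$
Since $\mathbb E|\mathrm{Aut}\,G|^2=O(1)$, Cauchy–Schwarz shows that a graph property of probability $\varepsilon$ holds for a fraction $O(\sqrt\varepsilon)$ of the isomorphism classes.

## 4 Symmetry Breaking using Reachability

For $k\ge2$, define:
$$\Delta_k=\sum_{j=0}^k(-1)^{k-j}\binom kj\ln j!,\qquad \tau_k=\frac{a_k}{\mu}\,\Phi\big((1-2^{-k})\rho\big),\qquad \tau_k^*=\tau_k\,\frac{\Phi((1-2^{-k})\rho)}{\Phi(2^{-k}\rho)}.$$
Our two explicit constants are:
$$\alpha_0=\exp\sum_{k\ge2}\Delta_k\tau_k=1.1153\ldots,\qquad \beta_0=\exp\sum_{k\ge2}\Delta_k\tau_k^*=1.0284\ldots$$

### 4.1 Successor Sets

**Theorem 1.** *Whp, $F_S(G)=(\alpha_0+o(1))^n$. There is a constant $\alpha$ with $\alpha_0\le\alpha<1.2$ such that $R_S=\Theta(\alpha^n)$ in all three spaces.*

The proof uses two propositions. Let $X_k$ count the $k$-sets of nodes with equal successor sets. Let $Y_k$ count those that also have equal ancestor sets.

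**Proposition 1.** *For $k\ge2$, $\mathbb EX_k/n\to\tau_k$ and $\mathbb EY_k/n\to\tau_k^*$. Uniformly in $k$ and $n$, $\mathbb EY_k\le\mathbb EX_k\le Ca_kn$.*

*Proof.* Suppose the nodes of a $k$-set $K$ have the common successor set $D$, and let $W$ be the remaining nodes. Then $K$ is edgeless, edges between parts follow the order $(W,K,D)$, and every node of $K$ has an edge to every source of $G[D]$. These conditions are also sufficient. The forced edges give weight $2^{-k}$ to each source of $G[D]$. By Eq. (9), the series of DAGs with a marked set $K$ is:
$$\frac1{\Phi(z)}\cdot\frac{z^k}{k!\,2^{\binom k2}}\cdot\frac{\Phi((1-2^{-k})z)}{\Phi(z)}.\tag{13}$$

For $Y_k$, let $T$ be the common ancestor set and remove it from $W$. The order is now $(T,K\cup W,D)$. There are no edges between $K$ and $W$, and every sink of $G[T]$ has an edge to every node of $K$. The series is:
$$\frac{\Phi((1-2^{-k})z)}{\Phi(z)}\cdot\frac{z^k}{k!\,2^{\binom k2}\,\Phi(2^{-k}z)}\cdot\frac{\Phi((1-2^{-k})z)}{\Phi(z)}.$$

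Both series have the form $g/\Phi^2$, with $g$ analytic in a disc of radius larger than $\rho$. The double pole gives $[z^n](g/\Phi^2)\sim nw_n\,g(\rho)/\mu$, which proves the limits. For the uniform bound, replace the last factor of Eq. (13) by $1/\Phi$, which dominates it coefficientwise, and use Eq. (8). ∎

Among the $2^{\binom n2}$ topologically indexed DAGs on $[n]$, let $p_n$ be the fraction satisfying Eq. (2). Let $q_n$ be the fraction that satisfy Eq. (2) and are st-DAGs.

**Proposition 2.** *There is $\lambda\le0.8063$ such that both $p_n$ and $q_n$ are $\Theta(\lambda^n)$.*

*Proof.* In a solution with $m+n$ nodes, the first $m$ nodes and the last $n$ nodes both induce solutions. Thus $p_{m+n}\le p_mp_n$. By Fekete's lemma, $\lambda=\lim p_n^{1/n}$ exists and $p_n\ge\lambda^n$.

Identifying the sink of one st-solution with the source of another gives an st-solution, whatever forward edges join their other nodes. Thus $q_{m+n+1}\ge q_{m+1}q_{n+1}$. Hence $q_{n+1}^k\le p_{kn+1}$ for all $k$, and $q_{n+1}\le\lambda^n$.

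We next show that $q_{n+2}\ge cp_n$. Prepending a node with an edge to the old first node preserves Eq. (2), so $p_n\ge p_{n-1}/2$. Consider a uniformly random solution.

- Deleting a source leaves a solution. So node $j$ is a source with probability at most $2^{-j}p_{n-1}/p_n\le2^{1-j}$.
- Sinks occupy the last indexes. So there are at least $j$ sinks with probability at most $2^{-\binom j2}p_{n-j}/p_n\le2^{j-\binom j2}$.

The number $b$ of sources plus sinks therefore has bounded mean. Prepend a node with edges to all sources, append a node with edges from all sinks, and choose the other new edges freely. The result is an st-solution. By Jensen's inequality, $q_{n+2}\ge p_n\mathbb E2^{-b}\ge cp_n$. This proves both $\Theta$-estimates.

To bound $\lambda$, put $g_v=\min\mathcal O(v)-v$ for $v\le n-2$ in an st-solution. Since $\min\mathcal O(v)=\min\mathcal S(v)$, Eq. (2) gives $g_v\le g_{v+1}+1$. In a random upper triangular matrix, the rows are independent, and a row has $g_v=g$ with probability at most $2^{-g}$. Let $\eta(1)=40$, $\eta(2)=49$, and $\eta(g)=58$ for $g\ge3$. Then:
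$$\sum_{g'=1}^{g+1}2^{-g'}\eta(g')\le0.8063\,\eta(g).$$
Indeed, the left side is $32.25$ for $g=1$, $39.5$ for $g=2$, and at most $46.75$ otherwise. Applying this inequality row by row gives $q_n=O(0.8063^n)$. ∎

*Proof of Theorem 1.* Nodes with equal successor sets cannot reach each other, so they are non-post nodes of one piece. By Lemma 1, $\ln F_S$ is therefore additive over pieces. Newton's formula $\ln m!=\sum_{k\ge2}\Delta_k\binom mk$ gives:
$$\ln F_S=\sum_{k\ge2}\Delta_kX_k.$$
Since $|\Delta_k|\le2^kk^2$, Proposition 1 and dominated convergence give $\mathbb E\ln F_S/n\to\ln\alpha_0$. Lemma 3(i) proves the first claim.

In each space, the number of solutions lies between $2^{\binom n2}q_n$ and $2^{\binom n2}p_n$. Proposition 2 and Remark 1 give $R_S=\Theta(\alpha^n)$ with $\alpha=\lambda\rho<1.2$. The first claim and Eq. (12) give $\alpha\ge\alpha_0$. ∎

### 4.2 Ancestor Sets

Eq. (3) is intended to resolve the ties counted above, and its validity was verified for $n\le7$ in [19]. It fails because successor sets pass an order upwards while ancestor sets pass it downwards, and the two orders can conflict.

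**Theorem 2.** *There is a weakly connected DAG with nine nodes that has no indexing satisfying both Eq. (2) and Eq. (3). In each space, only a fraction $O(e^{-cn})$ of the isomorphism classes have such an indexing.*

*Proof.* Take nodes $x_i,y_i,z_i$ for $i\in\mathbb Z_3$, with edges:
$$x_i\to y_i\to z_i,\qquad x_i\to z_{i+1}.$$
Assume a feasible indexing exists, and write $u\prec v$ if $u$ has the smaller index.

Since $\mathcal S(y_i)\triangle\mathcal S(z_j)=\{z_i\}$, all $y$-nodes precede all $z$-nodes. Since $\mathcal S(x_i)\triangle\mathcal S(y_j)$ consists of $y_i$ and some $z$-nodes, all $x$-nodes precede all $y$-nodes. Comparing successor sets within each triple now gives:
$$z_i\prec z_j\iff y_i\prec y_j\iff x_i\prec x_j.\tag{14}$$

Nodes with equal successor sets have consecutive indexes, so Eq. (3) orders any two $z$-nodes by their ancestor sets. We have $\mathcal A(z_i)\setminus\mathcal A(z_{i+1})=\{x_{i+2},y_i\}$ and $\mathcal A(z_{i+1})\setminus\mathcal A(z_i)=\{x_{i+1},y_{i+1}\}$. Hence:
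$$\begin{aligned}z_i\prec z_{i+1}&\iff x_{i+2}\prec x_{i+1}&&\longleftarrow\text{Eq. (3)}\\&\iff z_{i+2}\prec z_{i+1}&&\longleftarrow\text{Eq. (14)}\end{aligned}$$
So $z_{i+1}$ does not lie between the other two $z$-nodes. This holds for every $i$, a contradiction.

Now add a source with edges to all $x_i$ and a sink with edges from all $z_i$. This gives a block $\Gamma$. In any DAG having $\Gamma$ as a block, every node outside the nine is an ancestor of all nine or a successor of all nine. The set differences above are unchanged, so the contradiction persists. Lemma 3(ii) and Remark 1 complete the proof. ∎

**Remark 2.** A valid tie-break does exist: if $\mathcal S(v)=\mathcal S(v+1)$, require the *largest* index $u$ in $\mathcal A(v)\triangle\mathcal A(v+1)$, if any, to lie in $\mathcal A(v+1)$. To see this, take a topological indexing that lexicographically minimizes $(\langle\mathcal S(n-1)\rangle,\dots,\langle\mathcal S(0)\rangle)$. If Eq. (2) or this rule fails at $v$, then swapping $v$ and $v+1$ keeps the indexing topological. The first entry to change is that of $v+1$ or $u$, respectively, and it decreases.

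### 4.3 Arbitrary Constraints

No other tie-break on reachability can avoid exponential growth. We say that $\psi$ *uses $m$ adjacency variables* if its truth is determined by the matrix $r$ and a fixed set of $m$ variables $A_{u,v}$. The number and form of its constraints and auxiliary variables are unrestricted.

**Theorem 3.** *There is a constant $\beta\ge\beta_0$ such that every valid system using no adjacency variables has $F_\psi(G)\ge(\beta-o(1))^n$ whp, and $R_\psi\ge(\beta-o(1))^n$. Some such system has $F_\psi(G)=(\beta+o(1))^n$ whp.*

*Proof.* Composing a feasible indexing with an automorphism of $\overline G$ leaves $r$ unchanged. Thus $F_\psi(G)\ge|\mathrm{Aut}\,\overline G|$. Equality holds for a system that accepts exactly one matrix $r$ from each isomorphism class of partial orders.

Automorphisms of $\overline G$ fix all posts and act independently on the pieces. By Lemma 3(i), $n^{-1}\ln|\mathrm{Aut}\,\overline G|$ converges in probability and in expectation to a constant $\ln\beta$. Nodes with equal successor and ancestor sets can be permuted freely, so:
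$$\ln|\mathrm{Aut}\,\overline G|\ge\sum_{k\ge2}\Delta_kY_k.$$
Proposition 1 and dominated convergence give $\beta\ge\beta_0$. Eq. (12) gives the bound on $R_\psi$. ∎

Some adjacency information is therefore necessary. The next theorem determines how much for *topological* systems, i.e., those that accept only topological indexings, as Eqs. (2), (4) and (5) do.

**Theorem 4.** *(i) There is $c>0$ such that every valid system using at most $cn$ adjacency variables has $F_\psi(G)\ge2^{cn}$ whp.*

*(ii) Every valid topological system using $o(n\log n)$ adjacency variables has $F_\psi(G)\ge\exp(n^{1-o(1)})$ whp.*

*(iii) Some valid topological system using $O(n\log n)$ adjacency variables has $F_\psi(G)=1$ whp.*

*Proof.* A *diamond* is the block with edges $p\to u\to p'$ and $p\to u'\to p'$. Swapping its middle nodes $u,u'$ preserves $r$. By Lemma 3(ii), for some $c>0$, $G$ whp has at least $3cn$ diamonds.

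(i) Fix a feasible indexing. The adjacency variables used touch at most $2cn$ nodes. The middle nodes of at least $cn$ diamonds are untouched and can be swapped independently.

(ii) Suppose $m$ adjacency variables are used. Call indexes $i,j$ *linked* if $A_{i,j}$ or $A_{j,i}$ is used. Choose $d=o(\log n)$ with $1+m/n=o(d)$.

Let $T_i$ be the set of nodes in all slots containing an index linked to $i$. This set depends only on the pieces. Lemma 3(iii) gives $\sum_i\mathbb E|T_i|=O(m)$. By Markov's inequality, whp only $o(n)$ indexes have $|T_i|>d$.

Thus whp at least $cn$ diamonds have a middle slot $\{i,i+1\}$ for which $T=T_i\cup T_{i+1}$ has at most $2d$ nodes. Each such slot is linked to at most $d$ others of this kind. Greedily select at least $cn/(d+1)$ of these diamonds with pairwise unlinked middle slots.

Call a selected diamond *hidden* if every node of $T\setminus\{u,u'\}$ is adjacent to both or neither of its middle nodes. Its two posts are adjacent to both. Given the pieces, all other relevant edges are fair coins, and different selected diamonds involve different edges. The selected diamonds are therefore hidden independently, each with probability at least $2^{-2d}=n^{-o(1)}$. So whp $n^{1-o(1)}$ of them are hidden.

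A feasible indexing is topological and hence respects the slots. Swapping the middle nodes in any set of hidden diamonds changes neither $r$ nor any adjacency variable used. All these indexings are feasible.

(iii) Let $k=\lceil C\log n\rceil$. Require the following key to be lexicographically non-increasing in $v$:
$$\big(\,|\mathcal S(v)|,\ \langle\{u\in\mathcal N(v)\cap[k]:u\text{ is a post}\}\rangle\,\big).$$
Posts are determined by $r$, so at most $2kn$ adjacency variables are used. The first component forces a topological indexing, which fixes the index of every post. Each node therefore has the same key in all topological indexings, and sorting by this key proves validity.

Two nodes with equal first components lie in one piece. Their edges to posts outside that piece are fair coins. For large $C$, Lemma 3(ii) shows that whp $[k]$ contains at least $3\log_2n+2$ posts. Given this, some two keys agree with probability at most $n^2\cdot n^{-3}$. ∎

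## 5 Symmetry Breaking using Adjacency

### 5.1 Underlying Graphs

Eq. (1) ignores all edge directions. Nevertheless, it eventually beats every valid system on reachability variables.

**Theorem 5.** *Whp, $F_N(G)=n^{\frac12\log_2n+O(1)}$. In all three spaces, $R_N=n^{\frac12\log_2n+O(1)}$.*

The underlying graph $G^U$ is not uniformly distributed, since each graph is weighted by its number of acyclic orientations. We first show that this bias is mild on small node sets.

**Proposition 3.** *Let $T$ be a set of $t\ge1$ nodes and let $\mathcal P$ be a set of undirected graphs on all $n$ nodes. Suppose that, for every graph on the nodes outside $T$, at most a fraction $q$ of its extensions lie in $\mathcal P$. Then $\mathbb P(G^U\in\mathcal P)\le C^tq$ for an absolute constant $C\ge1$.*

*Proof.* In a topological order of $G$, the nodes of $T$ cut the other nodes into $t+1$ ordered parts, possibly empty. The DAG $G$ is determined by the order of $T$, the partitioned DAG $G-T$, and the undirected edges touching $T$. So the number of DAGs with $G^U\in\mathcal P$ is at most:
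$$t!\cdot(n-t)!\,2^{\binom{n-t}2}\,[z^{n-t}]\Phi^{-t-1}\cdot q\,2^{\binom n2-\binom{n-t}2}.$$
By Eq. (8), $[z^{n-t}]\Phi^{-t-1}\le\binom ntC_0^{t+1}\rho^{t-n}$ for a constant $C_0$. Dividing by $n!\,2^{\binom n2}w_n$ gives the claim. ∎

*Proof of Theorem 5.* By Markov's inequality and Eq. (12), it suffices to prove the lower bound whp and the upper bound in expectation. Both parts use the following observation. If Eq. (1) holds for all $v\ge j$, then:
$$\langle\mathcal N(v)\cap[j]\rangle\text{ is non-increasing over }v\ge j.\tag{15}$$

**Lower bound:** Put $k=\lfloor\log_2n-3\log_2\log_2n\rfloor$. We claim that whp, for all $T'\subseteq T$ with $|T|=t\le k+1$, at least $n2^{-t-1}$ nodes outside $T$ have exactly $T'$ as their neighbors in $T$. For one pair $(T,T')$, Proposition 3 and the Chernoff bound give failure probability $\exp(-\Omega(\log^3n))$. There are only $\exp(O(\log^2n))$ pairs, which proves the claim.

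Assume this property. The number of ordered $k$-cliques in $G^U$ is then at least:
$$\prod_{t<k}n2^{-t-1}=n^{\frac12\log_2n-O(1)}.$$
We extend each of them to a feasible indexing. Give the clique the indexes $0,\dots,k-1$. Index the other nodes so as to lexicographically maximize $(\langle\mathcal N(0)\rangle,\dots,\langle\mathcal N(n-1)\rangle)$.

Suppose Eq. (1) fails at some $v\ge k$. Let $u$ be the smallest index at which the two compared sets differ. Swapping $v$ and $v+1$ increases the entry of node $\min(u,v)$ and preserves all earlier entries, a contradiction. Thus Eq. (15) holds for $j=k$.

Now let $v<k$. By Eq. (15), the common neighbors of $0,\dots,v$ form an interval $\{v+1,\dots,b\}$, which is nonempty by the claim. Node $v$ is therefore adjacent to every other node with index at most $b$. The claim for $T=[v+2]$ gives a node in $\{v+2,\dots,b\}$ that is not adjacent to $v+1$. So Eq. (1) also holds at $v$.

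**Upper bound:** By Eq. (15), every feasible indexing is a run of lexicographic breadth-first search [15]. At step $j$, this search groups the unindexed nodes into *cells* by their neighbors in $[j]$. It then gives index $j$ to a node in the cell with the largest code.

Make this choice uniformly, using an independent random priority order on all nodes at each step. If $c_j$ is the number of options at step $j$, a run has probability $\prod_jc_j^{-1}$. So, as in Knuth's estimator [12], $\mathbb EF_N\le\mathbb E\prod_jc_j$.

Let $T$ be a union of $b$ disjoint nonempty sets, with $|T|=t$, and fix the priorities. If $T$ is unindexed at step $j$, then the $j$ nodes chosen so far are also the first $j$ nodes chosen on $G^U-T$. The latter do not depend on the edges touching $T$. Proposition 3 therefore gives:
$$\mathbb P(\text{each of the $b$ sets lies within a cell at step }j)\le C^t2^{-j(t-b)}.\tag{16}$$

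Put $L=\lceil\log_2(Cn)\rceil$, $K=8L$ and $p=2K$. Let $M_j$ be the largest cell size at step $j$, and let $\Pi$ be the product of the factorials of the cell sizes at step $K$. Cells only split, so $\prod_{j\ge K}c_j\le\Pi$. Hölder's inequality yields:
$$\mathbb EF_N\le\|\Pi\|_2\prod_{j<K}\|M_j\|_p.\tag{17}$$

If $t$ nodes lie in non-singleton cells at step $K$, then $\Pi\le n^t$. There are at most $n^t$ choices for these cells, and $b\le t/2$. By Eq. (16):
$$\mathbb E\Pi^2\le1+\sum_{t\ge2}\big(Cn^32^{-K/2}\big)^t=O(1).$$

Next, Eq. (16) with $b=1$ gives $\mathbb E\binom{M_j}t\le2^j\,2^{(L-j)t}/t!$. Put $j_0=L-\lfloor\log_2p\rfloor$ and $x=2^{j-j_0}$. For $j<K$:
$$\mathbb E(1+x)^{M_j}\le2^j\exp(x2^{L-j})\le e^{2p}.$$
The inequality $y^p\le(p/(e\theta))^pe^{\theta y}$, with $\theta=\ln(1+x)$, now gives:
$$\|M_j\|_p\le\frac{ep}{\ln(1+2^{j-j_0})}\le\begin{cases}4e\,2^{L-j},&j\le j_0,\\ 2ep/(j-j_0),&j>j_0.\end{cases}$$
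The factors with $j\le j_0$ have product at most $2^{L^2/2+O(L)}$. The other bounds multiply to $(2ep)^i/i!$ for some $i$, which is at most $e^{2ep}=2^{O(L)}$. Substituting into Eq. (17) completes the proof. ∎

### 5.2 Out-neighbor Sets

Eq. (4) is obtained from Eq. (2) by replacing $r$ with $A$. This change removes the exponential growth without adding constraints or variables.

**Theorem 6.** *Eqs. (4) and (5) are valid, and neither keeps more copies of any DAG than Eq. (2). In all three spaces, $R_O=O(1)$ and $R_{O+}=1+O(n^{-1/4})$.*

*Proof.* The first sentence follows from Eq. (7). For both systems, $F_\psi\ge1$ on all DAGs, so Eq. (6) gives:
$$1\le R_\psi\le1+\frac{\mathbb E(F_\psi-1)}{\mathbb P(G\in\mathcal G)}.$$
Lemma 2 bounds the numerator, and Lemma 3 bounds the denominator away from zero. ∎

### 5.3 Discussion

Eq. (1) is the consecutive-pair case of the constraints of Codish et al. [7], which Rintanen and Rankooh [13] extend to digraphs. Redundancy has mainly been studied by computation [10], recently for undirected graphs with up to 25 nodes [6]. Known limitations include worst-case examples for matrix models [11] and conditional hardness of complete symmetry breaking [2]. Theorems 3 and 4 are unconditional, hold for almost every DAG, and restrict only the variables used. We know of no earlier asymptotic analysis of Eq. (1) or Eq. (2) on DAGs.

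Several of our tools have earlier sources. The layers in Lemma 2 are those of Bender et al. [4]. The closest structural work is by Schmid and Sly [16], who cut a uniform DAG at singleton layers and obtain a conditioned independent sequence. Such a layer need not be a post, so those cuts do not separate reachability. Cutting at posts follows the treatment of random graph orders by Alon et al. [1]. Identifying nodes by their adjacency to $O(\log n)$ anchors, as in Theorem 4(iii), is an idea of Babai, Erdős and Selkow [3].

The ordering in Eq. (4) is not new. It underlies Ackermann's coding of hereditarily finite sets and the ordering of gate inputs in exact circuit synthesis [9]. Wagner [18] shows that a positive limiting fraction of DAGs have distinct out-neighbor sets, i.e., $F_O=1$. Lemma 2 controls the contribution of all the remaining DAGs.

## 6 Numerical Results

Table 2 evaluates the constants of Section 4 from the power series of $\Phi$. The terms with $k\ge5$ change each sum by less than $10^{-5}$. We obtain $\ln\alpha_0\approx0.10919$ and $\ln\beta_0\approx0.02804$.

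**Table 2:** Leading terms of $\ln\alpha_0$ and $\ln\beta_0$.

| $k$ | $\Delta_k$ | $\tau_k$ | $\tau_k^*$ |
|---|---|---|---|
| 2 | $\ln2$ | 0.161330 | 0.040821 |
| 3 | $\ln(3/4)$ | 0.009278 | 0.000876 |
| 4 | $\ln(32/27)$ | 0.000208 | 0.000009 |

Let $t_n$ count the solutions of Eq. (4) among all DAGs. Reading the codes backwards, these are the non-decreasing integer sequences $(b_1,\dots,b_n)$ with $0\le b_i<2^{i-1}$. Under the same bounds, $\binom{2^{n-k}}kt_{n-k}$ counts the sequences whose first $n-k$ terms are non-decreasing and whose last $k$ terms are strictly decreasing. The alternating sum over $k$ telescopes, giving:
$$t_0=1,\qquad t_n=\sum_{k=1}^n(-1)^{k-1}\binom{2^{n-k}}kt_{n-k}.$$
Table 3 compares these values with the counts in [19]. At $n=6$ and $n=7$, Eq. (4) already has fewer solutions over all DAGs than Eq. (2) has over the weakly connected ones alone.

**Table 3:** Numbers of solutions. The first three rows are from [19], and the last is OEIS A003087.

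| Space | Setting | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ |
|---|---|---:|---:|---:|---:|---:|
| weakly connected | Eq. (1) | 10 | 84 | 1,312 | 39,846 | – |
| | Eq. (2) | 4 | 31 | 450 | 12,175 | 627,846 |
| | unlabeled | 4 | 24 | 267 | 5,647 | 237,317 |
| all DAGs | Eq. (4) | 7 | 44 | 516 | 11,622 | 512,022 |
| | unlabeled | 6 | 31 | 302 | 5,984 | 243,668 |

Our estimates do not locate the size at which Eq. (1) overtakes Eq. (2). The constant $c$ obtained in Theorem 2 is also very small, so the loss of almost all DAGs is only an asymptotic statement.

## 7 Conclusion

A typical DAG has no nontrivial automorphism, but its transitive closure has exponentially many. As a result, every valid symmetry-breaking system on reachability variables keeps exponentially many copies, and we found the exact typical rate for successor constraints. Neighbor constraints keep quasi-polynomially many copies, while out-neighbor constraints with an in-degree tie-break are asymptotically complete. Questions left open include (i) closed forms for $\alpha$ and $\beta$, (ii) whether Eqs. (2) and (3) already fail on eight nodes, and (iii) the corresponding rates for sparse DAGs, which the uniform distribution does not capture.
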